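# Asymmetric VPN with Linear Costs: A PTAS for the Balanced Case and a (1+ε)-Reduction to Rent-or-Buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time approximation scheme (PTAS) for the balanced Virtual Private Network (VPN) problem with linear costs and single-path routing. This settles a question left open by Rothvoß and Sanità. More generally, let $\mathcal S\le\mathcal R$ be the total outgoing and ingoing thresholds. For every fixed $\varepsilon>0$ we obtain the ratio $1+\varepsilon\mathcal R/\mathcal S$.

For arbitrary $\mathcal R/\mathcal S$, we show that every polynomial time $\alpha$-approximation for Single Sink Rent-or-Buy yields a $(1+\varepsilon)\alpha$-approximation for asymmetric VPN with linear costs. The former problem is a special case of the latter, so the two have the same approximation threshold.

Both results start from an exact structure theorem: in some optimal solution every terminal pays for a single tree, and every sender's tree meets every receiver's tree. Finally, balanced VPN has no efficient PTAS unless $\mathbf{FPT}=\mathbf{W[1]}$, even with two senders.

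## 1 Introduction

In the asymmetric Virtual Private Network (VPN) problem, senders and receivers are located in an undirected graph with edge costs. Their traffic is unknown. All we have is a threshold for each terminal, which limits the total amount it sends or receives. We must fix one path for every sender–receiver pair and reserve enough capacity for all traffic that respects the thresholds. The goal is to minimize the cost of the reservation, which throughout this paper is linear in the capacity.

Let $\mathcal S$ and $\mathcal R$ be the sums of the sender and receiver thresholds. By symmetry we assume $\mathcal S\le\mathcal R$. An instance is *balanced* if $\mathcal S=\mathcal R$.

The model goes back to Fingerhut et al. [1] and Gupta et al. [2]. Its symmetric version, which does not distinguish sending from receiving, is well understood: routing everything through one hub is optimal [3]. In the asymmetric version this fails even for balanced instances, and the known algorithms lose a constant factor. We describe the optimal solutions of the asymmetric problem and use the description to remove this loss.

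### 1.1 Related Work

Asymmetric VPN is **APX**-hard [1,2]. For balanced instances, Italiano et al. [4] compute the best tree solution in polynomial time, and Eisenbrand et al. [5] show that it is a 2-approximation. To our knowledge no better ratio has been published. Rothvoß and Sanità [6] proved that the balanced problem is **NP**-hard. They pointed out that their proof leaves the existence of a PTAS open.

The same paper relates VPN to the Single Sink Rent-or-Buy (SROB) problem. Using Kőnig's theorem, it turns an $\alpha$-approximation for SROB into a $2\alpha$-approximation for VPN. Combined with the scheme of Eisenbrand et al. [7] for SROB with bounded total demand relative to the buying price, this gives the ratio $2+\varepsilon\mathcal R/\mathcal S$.

Grandoni and Rothvoß later obtained a 2.80-approximation for VPN [8], see also [9]. This matches the ratio that [7] gives for SROB with the Steiner tree algorithm of [10]. (That subroutine has recently been improved [11].) Their bound comes from analyzing one particular sampling algorithm, so it does not transfer other guarantees from SROB to VPN.

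Exact structural results are known in neighboring models. Bosman and Olver [12] solve special cases of the capped hose model by embedding an auxiliary graph into the network. Their main case is the one where each terminal communicates with two others. Olver [13] shows that, for tree-structured symmetric demands, the best hierarchical hubbing follows the demand tree.

### 1.2 Our Contribution

We first prove that VPN is exactly the following problem (Theorem 1). Choose a tree through every terminal, so that each sender's tree meets each receiver's tree, and minimize the total length of the trees weighted by the thresholds.

We then show that a constant number of meeting points suffices for a solution of cost $(1+\varepsilon\mathcal R/\mathcal S)\,OPT$, and that such a solution can be found in polynomial time for fixed $\varepsilon$ (Theorem 2). In particular, **balanced VPN has a PTAS**.

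Our most general result is that **VPN reduces to SROB with a loss of only $1+\varepsilon$**, whatever the value of $\mathcal R/\mathcal S$ (Theorem 3). The reduction never changes the graph or its costs. Hence the two problems have the same approximation threshold on every class of weighted graphs. This does not by itself give a new numerical ratio for unrestricted instances. It shows that every improvement for SROB carries over, and that VPN cannot be approximated better than SROB.

The exponent in our running times is triply exponential in $1/\varepsilon$. Some dependence of the exponent on $\varepsilon$ is necessary unless $\mathbf{FPT}=\mathbf{W[1]}$ (Theorem 4).

Several ingredients come from earlier work. From [6] we take the description of capacities by vertex covers and the choice of a random sender as representative. Our hardness gadget also adapts theirs. The proof of Theorem 1 combines threshold rounding for bipartite vertex cover with the net worth objective of prize-collecting Steiner trees [14]. Our random radii are a form of region growing [15], our grouping of senders resembles the sunflower argument [16], and guessing a constant-size skeleton follows [7]. The consistency tests in Section 4 are in the style of Feige's partition systems [17].

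## 2 Description of the Problem

All problems are defined on a connected undirected graph $G=(V,E)$ with $n$ vertices and nonnegative rational costs $c_e$, which we also call lengths. We write $d$ for shortest path distance and $c(F)$ for the total length of an edge set or subgraph $F$. A single vertex counts as a tree. When we describe a tree by giving a connected subgraph, we mean any spanning tree of that subgraph.

**Virtual Private Network.** We are given disjoint nonempty sets $S$ of senders and $R$ of receivers. Every terminal $t\in S\cup R$ has a positive integer threshold $b_t$, encoded in binary, and is located at a vertex that we also call $t$. Terminals may share a vertex. We write $b(C)=\sum_{t\in C}b_t$ and call this the *weight* of $C$. Thus $\mathcal S=b(S)\le b(R)=\mathcal R$.

A nonnegative matrix $(\lambda_{sr})$ is *valid* if $\sum_r\lambda_{sr}\le b_s$ for all $s$ and $\sum_s\lambda_{sr}\le b_r$ for all $r$. A solution consists of an $s$–$r$ path $P_{sr}$ for each pair and capacities $x_e$ such that
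$$x_e\ge\sum_{(s,r):\,e\in P_{sr}}\lambda_{sr}\qquad\text{for all edges } e\text{ and all valid }\lambda .$$
Its cost is $\sum_e c_ex_e$, and $OPT$ denotes the minimum cost.

Let $G_e$ be the bipartite graph on $S\cup R$ whose edges are the pairs with $e\in P_{sr}$. By the weighted form of Kőnig's theorem [18], the smallest feasible $x_e$ equals the minimum weight of a vertex cover of $G_e$.

**Single Sink Rent-or-Buy.** We are given a root $z$, clients $v$ with positive integer demands $b_v$, and a positive integer $M$, all numbers in binary. The demands must be routed to $z$, and sending $x$ units over $e$ costs $c_e\min\{x,M\}$. This is the VPN problem with a single sender $z$ of threshold $M$.

We use the standard equivalent formulation: find a tree $K\ni z$, the *core*, minimizing
$$M\,c(K)+\sum_v b_v\,d(v,K).$$
Indeed, by concavity any routing can be turned in polynomial time into a tree routing that is no more expensive (see [19]). In a tree routing, the edges carrying at least $M$ units form a core.

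**Steiner Tree.** A shortest tree containing $p$ given vertices can be computed in time $3^p$ times a polynomial [20].

## 3 Approximation Results

### 3.1 One Tree per Terminal

A *tree system* is a family $(T_t)_{t\in S\cup R}$ of trees in $G$ such that $t\in T_t$, and such that $T_s$ and $T_r$ share a vertex for all $s\in S$ and $r\in R$. Its cost is $\sum_t b_t\,c(T_t)$.

**Theorem 1.** *The minimum cost of a tree system equals $OPT$. Every tree system can be converted in polynomial time into a VPN solution of the same cost.*

*Proof.* Given a tree system, choose $P_{sr}$ inside $T_s\cup T_r$. The terminals whose trees contain $e$ form a vertex cover of $G_e$. So it is feasible to let $x_e$ be their weight, and the two costs agree.

Conversely, take an optimal VPN solution and a minimum weight vertex cover $W_e$ of each $G_e$. Put $F_t=\{e: t\in W_e\}$. Then
$$\sum_t b_t\,c(F_t)\le OPT\qquad\text{and}\qquad P_{sr}\subseteq F_s\cup F_r\ \text{ for all }s,r .$$
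The sets $F_t$ need not be connected. For $\tau\in[0,1]$ define
$$\varphi_t(\tau)=\max\{\,c(T\cap F_t)-\tau\,c(T)\;:\;T\text{ a tree containing }t\,\}.$$
Let $T_t(\tau)$ be a maximizer with as many edges as possible.

We claim that $T_s(\tau)$ meets $T_r(1-\tau)$ for all $s$, $r$ and $\tau$. Otherwise $P_{sr}$ has a subpath $Q$, with at least one edge, that leads from the first tree to the second and has no interior vertex in either. Adding $Q$ to either tree gives a tree with more edges. By the choice of the maximizers,
$$c(Q\cap F_s)<\tau\,c(Q)\qquad\text{and}\qquad c(Q\cap F_r)<(1-\tau)\,c(Q).$$
The sum of these inequalities contradicts $Q\subseteq F_s\cup F_r$. So for every $\tau$, the trees $T_s(\tau)$ and $T_r(1-\tau)$ form a tree system.

The function $\varphi_t$ is a maximum of finitely many affine functions. Except at finitely many points, its derivative is $-c(T_t(\tau))$. Since $\varphi_t(0)\le c(F_t)$ and $\varphi_t(1)\ge0$, we get
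$$\int_0^1c(T_t(\tau))\,d\tau=\varphi_t(0)-\varphi_t(1)\le c(F_t).$$
For uniformly random $\tau$, the tree system therefore has expected cost at most $OPT$. ∎

### 3.2 An Approximation Scheme

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and at least 27. Define the constants
$$m=\left\lceil 8\exp(1/\varepsilon)/\varepsilon^2\right\rceil,\qquad k=(m/\varepsilon)^{2^m},\qquad a=mk/\varepsilon .$$

> **Algorithm 1.** For every $k$-tuple $(A_1,\dots,A_k)$ of nonempty sets of at most $a$ vertices:
>
> 1. Give each sender $s$ a shortest tree that contains $s$ and *all* vertices of *some* $A_i$.
> 2. Give each receiver $r$ a shortest tree that contains $r$ and *some* vertex of *every* $A_i$.
>
> Return the cheapest family found.

Every family constructed is a tree system. Each tree is the best of a constant number of Steiner trees on a constant number of vertices. The running time is thus $n^{O(ka)}$ times a polynomial in the input size.

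For the analysis assume $OPT>0$, as the other case is trivial. We use three lengths, which the algorithm does not need to know:
$$\Lambda=\frac{OPT}{\mathcal S},\qquad \delta=\frac{\varepsilon\Lambda}{4\exp(1/\varepsilon)},\qquad \xi=\frac{\varepsilon\delta}{k}.$$
Note that $2\Lambda/(\varepsilon\delta)\le m$. A tree $T$ is *short* if $c(T)\le\Lambda/\varepsilon$, and it *visits* a vertex $v$ if $d(v,T)\le\delta$.

A vertex set is *$\eta$-separated* if its pairwise distances exceed $\eta$. An *$\eta$-net* of a set $X$ is an inclusion-maximal $\eta$-separated subset of $X$. Every vertex of $X$ is within distance $\eta$ of such a net.

**Lemma 1.** *For $\eta>0$, an $\eta$-separated set of vertices of a tree $T$ has size at most $\max\{1,2c(T)/\eta\}$. In particular, if $T$ is short, then:*

1. *its $\delta$-separated subsets have size at most $m$, and its $\xi$-separated subsets have size at most $a$;*
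2. *it visits at most $m$ vertices of any $3\delta$-separated set.*

*Proof.* A closed walk around $T$ has length $2c(T)$, which gives the general bound and part 1. For part 2, replace each visited vertex by a nearest vertex of $T$. The new vertices are distinct and $\delta$-separated. ∎

**The exchange.** Our main tool lets many senders share one structure near a set of vertices that they all visit. Let $C$ be a nonempty set of senders with trees $T_s\ni s$. Let $Y$ be a nonempty set of vertices, each visited by all of these trees. The *exchange on $(C,Y)$* makes two independent random choices:

- a radius $\rho\in[4\delta,\varepsilon\Lambda]$ with density $\varepsilon/\rho$, which integrates to 1 by the definition of $\delta$;
- a representative $s^*\in C$, where $s$ is chosen with probability $b_s/b(C)$.

Call $y,y'\in Y$ *linked* if $d(y,y')\le3\rho$. Let $Y_1,\dots,Y_q$ be the connected components of this relation, and put
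$$N=\{v:d(v,Y)\le\rho\},\qquad N_j=\{v:d(v,Y_j)\le\rho\}.$$
An edge is *inner* if both its ends lie in $N$ and its length is at most $\rho$. All other edges are *outer*. By the triangle inequality, the sets $N_j$ partition $N$, and both ends of an inner edge lie in the same $N_j$.

A *port* of a tree $T$ is a vertex of $N$ incident with an outer edge of $T$. Let $p(T)$ be the number of ports.

For $y\in Y$, let $h_y$ be a vertex of $T_{s^*}$ nearest to $y$. Put $H_j=\{h_y:y\in Y_j\}$ and $H=\bigcup_jH_j$. Then $H_j\subseteq N_j$, and every vertex of $N_j$ is within distance $2\rho$ of $H_j$. We write $G/H$ for the graph in which each $H_j$ is shrunk to its own single vertex.

**Lemma 2.** *Every fixed tree $T$ satisfies $E[\rho\,p(T)]\le3\varepsilon\,c(T)$. Moreover, for each outcome of the exchange there are trees $K_1,\dots,K_q$ and edge sets $E_s$, $s\in C$, such that:*

(a) *$K_j$ contains $V(T_{s^*})\cap N_j$, and in particular $H_j$;*

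(b) *in $G/H$, the set $E_s$ connects $s$, all of $H_1,\dots,H_q$, and all vertices of $T_s$ outside $N$;*

(c) $\displaystyle E\Big[b(C)\sum_jc(K_j)+\sum_{s\in C}b_s\,c(E_s)\Big]\le(1+21\varepsilon)\sum_{s\in C}b_s\,c(T_s)+2\varepsilon\Lambda\,b(C).$

*Proof.* For every interval $I$ we have $E[\rho\,\mathbf 1_{\rho\in I}]\le\varepsilon|I|$. Consider an edge $e=uv$ of $T$ with $d(u,Y)\le d(v,Y)$. If $\rho<c_e$, it creates at most two ports. Otherwise it creates at most one, and only if $d(u,Y)\le\rho<d(v,Y)$. Both conditions confine $\rho$ to an interval of length at most $c_e$. Summing over the edges proves the first assertion.

Write $\mathrm{in}(T)$ and $\mathrm{out}(T)$ for the total lengths of the inner and outer edges of $T$.

To build the $K_j$, take the vertices of $T_{s^*}$ in $N$ together with the inner edges of $T_{s^*}$. Call the components of this graph *pieces*. Each piece lies in one $N_j$. If there are several pieces, then each contains a port, because $T_{s^*}$ is connected.

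Every piece in $N_j$ is within distance $2\rho$ of some $h_y$ with $y\in Y_j$. Each $h_y$ lies in a piece, and $d(h_y,h_{y'})\le5\rho$ whenever $y$ and $y'$ are linked. So the pieces in $N_j$ can be joined by paths of length at most $5\rho$, using one path fewer than there are pieces. This gives trees $K_j$ satisfying (a), with
$$\sum_jc(K_j)\le\mathrm{in}(T_{s^*})+5\rho\,p(T_{s^*}).$$

Let $E_s$ consist of the outer edges of $T_s$ and, for each $j$, a shortest path to $H_j$ from every port of $T_s$ in $N_j$. If $s\in N_j$, add a shortest path from $s$ to $H_j$ as well. Then
$$c(E_s)\le\mathrm{out}(T_s)+2\rho\,(p(T_s)+1).$$

To check (b), map each vertex of $T_s$ in $N_j$ to the shrunk vertex $H_j$, and every other vertex of $T_s$ to itself. The ends of an inner edge have the same image. The images of the ends of an outer edge are connected by $E_s$, and $s$ is connected to its own image. So $s$ and all images lie in one component of $E_s$. Every $H_j$ is an image, because $T_s$ visits all of $Y$.

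For (c), fix $\rho$ and average over $s^*$. The quantity in brackets has average at most
$$\sum_{s\in C}b_s\big(c(T_s)+7\rho\,p(T_s)+2\rho\big).$$
Now use the first assertion and $\rho\le\varepsilon\Lambda$. ∎

After an exchange, a receiver may no longer meet the new sender trees. The next lemma groups the senders so that this happens rarely enough to be repaired.

**Lemma 3.** *There are a tree system of cost at most $(1+27\varepsilon)OPT$ and nonempty vertex sets $B_1,\dots,B_k$ such that:*

- *each $B_i$ is contained in a short tree;*
- *each sender's tree contains some $B_i$;*
- *each receiver's tree meets every $B_i$.*

*Proof.* Start from an optimal tree system $(T_t)$, and call a sender short if its tree is short. We refer to the sets $B_i$ as *targets*. Put
$$\theta=\varepsilon/m,\qquad\beta_1=\theta,\qquad\beta_{j+1}=\theta\beta_j^2,$$
so that $\beta_j=\theta^{2^j-1}$.

*Forming classes.* Initially all senders are unassigned. For the levels $j=m,m-1,\dots,1$ in this order, repeat the following step as long as possible. Find a $3\delta$-separated set $Y$ of $j$ vertices such that the unassigned short senders whose trees visit all of $Y$ have weight at least $\beta_j\mathcal S$. Assign these senders to a new class $C$, and record $Y$ with it. At most $1/\beta_m\le k-1$ classes are formed.

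For each class $C$, perform the exchange on $(C,Y)$ and define the target $B_C=V(T_{s^*})\cap N$. It contains $H$, so it is nonempty. Give each $s\in C$ the new tree $E_s\cup K_1\cup\dots\cup K_q$. By Lemma 2(a) and (b), this subgraph is connected and contains $s$ and $B_C$.

**Claim 1.** *Let $C$ be a class with recorded set $Y$. If $d(v,Y)>3\delta$, then $T_{s^*}$ visits $v$ with probability at most $\pi_C:=\theta\,b(C)/\mathcal S$.*

Let $j$ be the level of $C$. The set $Y\cup\{v\}$ is $3\delta$-separated and has $j+1$ vertices. If $j=m$, then no short tree visits all of it, by Lemma 1. If $j<m$, then all senders of $C$ were still unassigned when level $j+1$ ended. Those whose trees visit $v$ therefore have weight less than $\beta_{j+1}\mathcal S$. As $b(C)\ge\beta_j\mathcal S$, the probability is at most $\beta_{j+1}/\beta_j=\theta\beta_j\le\pi_C$. This proves the claim.

**Claim 2.** *A receiver's tree $T_r$ misses $B_C$ with probability at most $2\pi_C\,c(T_r)/\delta$.*

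Suppose first that $c(T_r)\le\delta$. Every sender's tree meets $T_r$, and hence visits all its vertices. Since $\pi_C<1$, Claim 1 shows that all these vertices are within distance $3\delta$ of $Y$. So $T_r$ lies in $N$, and its common vertex with $T_{s^*}$ belongs to $B_C$.

Now suppose that $c(T_r)>\delta$. Fix a $\delta$-net $Z$ of $V(T_r)$, so $|Z|\le2c(T_r)/\delta$. If $T_r$ misses $B_C$, then it meets $T_{s^*}$ in a vertex $u$ with $d(u,Y)>\rho\ge4\delta$. A vertex $v\in Z$ within distance $\delta$ of $u$ is visited by $T_{s^*}$ and has $d(v,Y)>3\delta$. Claim 1 and a union bound over $Z$ prove Claim 2.

*Repairing receivers.* Whenever $T_r$ misses $B_C$, add to it the original tree $T_{s^*}$ of the representative of $C$. This tree meets $T_r$, contains $B_C$, and has length at most $\Lambda/\varepsilon$. The classes are disjoint, so $\sum_C\pi_C\le\theta$. The expected length added to $T_r$ is therefore at most
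$$\frac{2c(T_r)}{\delta}\cdot\theta\cdot\frac\Lambda\varepsilon\le m\theta\,c(T_r)=\varepsilon\,c(T_r).$$

*Unassigned senders.* Let $s_0$ be a sender and $r_0$ a receiver whose original trees have minimum length. Both lengths are at most $\Lambda$, because $\mathcal R\ge\mathcal S$.

The senders that are not short have weight at most $\varepsilon\mathcal S$, since $\sum_sb_sc(T_s)\le\mathcal S\Lambda$. Every sender's tree meets $T_{r_0}$, so it visits one of the at most $m$ vertices of a fixed $\delta$-net of $V(T_{r_0})$. Because level 1 has ended, the unassigned short senders have weight at most $m\beta_1\mathcal S=\varepsilon\mathcal S$.

Add the original trees $T_{r_0}$ and $T_{s_0}$ to the tree of every unassigned sender. This costs at most $2\Lambda\cdot2\varepsilon\mathcal S=4\varepsilon\,OPT$. Take the vertex set of the original tree $T_{s_0}$ as one further target. All receivers' trees meet it.

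Repeating targets if necessary, we have $k$ targets with the three required properties. These properties imply that the new trees form a tree system. By Lemma 2(c) and the bounds above, its expected cost is at most $(1+21\varepsilon+2\varepsilon+4\varepsilon)OPT$. Some outcome is no more expensive than this. ∎

It remains to replace the targets by sets that can be enumerated. Take the tree system of Lemma 3 and let $A_i$ be a $\xi$-net of $B_i$. By Lemma 1, $|A_i|\le a$.

Each sender's tree contains some $A_i$. Each receiver's tree can be extended to meet every $A_i$ by adding $k$ paths, of total length at most $k\xi=\varepsilon\delta\le\varepsilon\Lambda$. For this tuple, Algorithm 1 finds a tree system of cost at most
$$(1+27\varepsilon)OPT+\varepsilon\Lambda\mathcal R\le\Big(1+28\varepsilon\frac{\mathcal R}{\mathcal S}\Big)OPT .$$
Rescaling $\varepsilon$ and applying Theorem 1 gives the following.

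**Theorem 2.** *For every fixed $\varepsilon>0$, VPN with linear costs has a deterministic polynomial time $(1+\varepsilon\mathcal R/\mathcal S)$-approximation algorithm. In particular, it has a PTAS on balanced instances, and on all instances with $\mathcal R/\mathcal S$ bounded by a constant.*

The form of the output gives an approximate counterpart of the single-hub theorem for symmetric VPN [3].

**Corollary 1.** *For every $\varepsilon>0$ there is a number $h(\varepsilon)$ with the following property. Every balanced instance has a set of at most $h(\varepsilon)$ hubs and a tree system of cost at most $(1+\varepsilon)OPT$ in which each sender's tree meets each receiver's tree at a hub.*

### 3.3 Unbalanced Instances

If $\mathcal R$ is much larger than $\mathcal S$, we cannot afford to add $\varepsilon\delta$ to the tree of every receiver. The problem lies with receivers whose trees are very small. However, all senders must pass close to such receivers, so one more exchange lets the senders share the infrastructure there. Designing this shared infrastructure is a rent-or-buy problem.

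A *plan* consists of the following data, where $0\le q\le m$:

- pairwise disjoint nonempty vertex sets $H_1,\dots,H_q$, whose union $H$ has at most $m$ vertices;
- pairwise disjoint sets of receivers of the form $R_j=\{r\in R:d(r,Y_j)\le\rho\}$ for $j=1,\dots,q$, where $Y_1,\dots,Y_q$ have at most $m$ vertices in total and $\rho$ is a distance between two vertices of $G$;
- nonempty vertex sets $A_1,\dots,A_k$, each containing $H$ and of size at most $a+m$.

Let $R_0$ be the set of the remaining receivers. All plans can be listed in time $n^{O(ka)}$ times a polynomial. Suppose that we have a polynomial time $\alpha$-approximation algorithm for SROB.

> **Algorithm 2.** For every plan:
>
> 1. For $j=1,\dots,q$, run the SROB algorithm on $G$ with $M=\mathcal S$ and a root in $H_j$. The clients are the receivers $r\in R_j$, with demands $b_r$, and the vertices of $H_j$, with demand $\mathcal S$ each. Join all vertices of $H_j$ to the returned core by shortest paths, and call the resulting tree $K'_j$. Give each $r\in R_j$ a shortest path to $K'_j$.
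> 2. For each sender $s$, compute a shortest tree in $G/H$ that contains $s$ and all of some $A_i$. Give $s$ these edges together with $K'_1,\dots,K'_q$.
> 3. Give each $r\in R_0$ a shortest tree in $G$ that contains $r$ and meets every $A_i$.
>
> Return the cheapest family found.

In Step 2 the subgraph given to $s$ is connected, because $A_i\supseteq H$ and $K_j'\supseteq H_j$. It contains every $K'_j$ and some $A_i$. Hence each plan produces a tree system.

Let $OPT_j$ be the optimum of the $j$-th SROB instance. Let $\sigma_t$ be the length of the shortest tree computed for $t\in S\cup R_0$ in Step 2 or 3. The *value* of the plan is
$$\sum_{j=1}^qOPT_j+\sum_{t\in S\cup R_0}b_t\,\sigma_t .$$
Joining a client of demand $M$ to the core does not increase the SROB objective. Therefore
$$\mathcal S\,c(K'_j)+\sum_{r\in R_j}b_r\,d(r,K'_j)\le\alpha\,OPT_j ,$$
and the tree system of a plan costs at most $\alpha$ times the value of the plan.

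**Lemma 4.** *Some plan has value at most $(1+71\varepsilon)OPT$.*

*Proof.* Fix the tree system $(T_t)$ and the sets $B_i$ of Lemma 3. Let $\Omega\le(1+27\varepsilon)OPT\le2\,OPT$ be its cost, and put $X=\{r\in R:c(T_r)\le\delta\}$.

If $X=\emptyset$, take $q=0$ and let $A_i$ be a $\xi$-net of $B_i$. Each receiver can meet all $A_i$ by adding length at most $\varepsilon\delta\le\varepsilon\,c(T_r)$. The value is then at most $(1+\varepsilon)\Omega$, which suffices.

Otherwise let $Y$ be a $3\delta$-net of the locations of the receivers in $X$. A tree that meets $T_r$ for some $r\in X$ visits $r$. Hence every sender's tree visits all of $Y$. So does the short tree containing $B_1$, and Lemma 1 gives $|Y|\le m$.

Perform the exchange on $(S,Y)$, and form a plan as follows:

- take the sets $H_j$ of the exchange;
- let $R_j$ be the set of receivers located in $N_j$;
- let $A_i$ be the union of $H$ and a $\xi$-net of $B_i\setminus N$.

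Rounding $\rho$ down to a distance between two vertices does not change the $R_j$, so this is a plan. Note also that all receivers of $X$ are located in $N$.

We bound the value using the trees $K_j$ and sets $E_s$ of Lemma 2. Each $T_s$ contains some $B_i$, so Lemma 2(b) gives $\sigma_s\le c(E_s)$. Since $K_j\supseteq H_j$, we also have
$$OPT_j\le\mathcal S\,c(K_j)+\sum_{r\in R_j}b_r\,d(r,K_j).$$
For $r\in R_j$ with $j\ge1$, put $\sigma_r=d(r,K_j)$. We claim that every receiver satisfies
$$\sigma_r\le(1+\varepsilon)\,c(T_r)+2\rho\,p(T_r).\tag{1}$$
A tree without ports either lies within one $N_j$ or avoids $N$. So there are three cases.

1. *$T_r$ has a port.* If $r\in R_j$ with $j\ge1$, then $\sigma_r\le d(r,H_j)\le2\rho$. If $r\in R_0$, extend $T_r$ by a path of length at most $2\rho$ from the port to $H$. The extended tree meets every $A_i$.
2. *$T_r$ lies within $N_j$.* Then $r\in R_j$, and $T_r$ meets $T_{s^*}$ in a vertex of $N_j$. This vertex belongs to $K_j$, so $\sigma_r\le c(T_r)$.
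3. *$T_r$ avoids $N$.* Then $r\in R_0$ and $r\notin X$, and $T_r$ meets every $B_i\setminus N$. It can be extended to meet every $A_i$ by adding length at most $k\xi=\varepsilon\delta\le\varepsilon\,c(T_r)$.

This proves (1). By the first assertion of Lemma 2, $E[\sigma_r]\le(1+7\varepsilon)\,c(T_r)$. Together with Lemma 2(c), the expected value of the plan is at most
$$(1+21\varepsilon)\,\Omega+2\varepsilon\Lambda\mathcal S\le(1+27\varepsilon+42\varepsilon+2\varepsilon)\,OPT .\qquad∎$$

Rescaling $\varepsilon$ once more, we conclude:

**Theorem 3.** *For every fixed $\varepsilon>0$, a polynomial time $\alpha$-approximation algorithm for SROB yields a polynomial time $(1+\varepsilon)\alpha$-approximation algorithm for VPN with linear costs. The reduction is deterministic and calls the SROB algorithm only on the given graph with the given edge costs.*

If the SROB guarantee holds in expectation, then so does the VPN guarantee: apply it to the plan of Lemma 4. Since SROB is the single-sender case of VPN, we also obtain:

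**Corollary 2.** *On every class of weighted graphs, the infimum of the constant ratios achievable in polynomial time is the same for SROB and for VPN with linear costs. In particular, one of the two problems has a PTAS on the class if and only if the other does.*

## 4 Hardness of Balanced VPN

A PTAS is *efficient* if it runs in time $g(\varepsilon)$ times a fixed polynomial in the input size, for some computable function $g$. We show that balanced VPN is unlikely to have one.

We first embed SROB into balanced VPN. Take an SROB instance on $G$ with root $z$, optimum $OPT_{\mathrm{SROB}}$ and total demand $D\ge4M$. Choose $L$ such that $ML>OPT_{\mathrm{SROB}}$ and $d(v,z)\le2L$ for all clients $v$.

Add two vertices $u$ and $w$, and the following *new* edges: an edge $zu$ of length $L$, and edges of length $2L$ from $w$ to $u$ and to every client. The senders are $z$, with threshold $M$, and $w$, with threshold $2D-M$. The receivers are the clients, with their demands as thresholds, and $u$, with threshold $D$. This instance is balanced. Below, $d$ still denotes distance in $G$.

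**Lemma 5.** *The optimum of this VPN instance is $4DL+ML+OPT_{\mathrm{SROB}}$.*

*Proof.* ($\le$) Let $K$ be an optimal core. Take $T_w=\{w\}$, $T_u=uw$ and $T_z=K+zu$. For a client $v$, let $T_v$ consist of the edge $vw$ and a shortest path from $v$ to $K$ in $G$. This is a tree system of the stated cost, which is less than $4DL+2ML$.

($\ge$) By Theorem 1 it suffices to consider a tree system of cost less than $4DL+2ML$.

Suppose that $T_w$ has an edge. Then it has an edge at $w$, which accounts for cost $(2D-M)\,2L$. All remaining cost is less than $4ML\le DL$. Let $v_0$ be a client whose tree has minimum length. The terminals $w$ and $u$, and the set of all clients, each have weight at least $D$. Hence
$$\big(c(T_w)-2L\big)+c(T_u)+c(T_{v_0})<L .$$
New edges have length at least $L$. So $T_u=\{u\}$, the tree $T_{v_0}$ lies in $G$, and $T_w$ has only one new edge. But $T_w$ must contain $w$, $u$ and a vertex of $G$, which requires two new edges. This is a contradiction.

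Thus $T_w=\{w\}$, and every receiver's tree contains an edge at $w$. These edges account for cost $4DL$, leaving less than $2ML$. It follows that $c(T_z)<2L$ and $c(T_u)<3L$. So $w\notin T_z$, and $T_u$ is the single edge $uw$. Since $T_z$ meets $T_u$, it consists of the edge $zu$ and a tree $K\ni z$ in $G$.

For a client $v$, consider a path in $T_v$ from $v$ to $T_z$, stopped at its first vertex in $T_z$. If the path avoids $w$, then it lies in $G$ and ends in $K$, so $c(T_v)\ge2L+d(v,K)$. If it passes through $w$, then $c(T_v)\ge4L\ge2L+d(v,K)$. The total cost is therefore at least
$$4DL+ML+M\,c(K)+\sum_vb_v\,d(v,K).\qquad∎$$

We now reduce from Multicolored Clique. The input is a graph whose vertices are partitioned into $\ell\ge3$ color classes, and the question is whether some clique has one vertex of each color. This problem is $\mathbf{W[1]}$-hard with parameter $\ell$ [21].

Let $\Gamma_{ij}=\Gamma_{ji}$ be the set of edges between colors $i$ and $j$. We may assume that all these sets are nonempty. Label the vertices by distinct vectors of $\mathbb F_2^\nu$, with $\nu$ as small as possible. For $f\in\Gamma_{ij}$, let $f_i$ be the label of its end of color $i$. Put
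$$\kappa=\binom\ell2,\qquad M=\ell(\ell-1)(\ell-2)\,2^\nu .$$

The SROB instance has a root $z$ and one vertex, called a *facility*, for each edge in $\bigcup_{i<j}\Gamma_{ij}$. Every facility is joined to $z$ by an edge of length 1. Every client is a further vertex, joined to $z$ by an edge of length 2 and to the facilities listed below by edges of length 1.

- For each pair $\{i,j\}$ there is a *choice client* of demand $M$. It is adjacent to all of $\Gamma_{ij}$.
- For each ordered triple $(i,j,j')$ of distinct colors and each $y\in\mathbb F_2^\nu$ there is a *test client* $(i,j,j',y)$ of demand 1. It is adjacent to the $f\in\Gamma_{ij}$ with $\langle y,f_i\rangle=0$ and to the $f\in\Gamma_{ij'}$ with $\langle y,f_i\rangle=1$.

The total demand is $D=(\kappa+1)M\ge4M$.

**Lemma 6.** *If a multicolored clique exists, then $OPT_{\mathrm{SROB}}\le D+\kappa M$. Otherwise $OPT_{\mathrm{SROB}}\ge D+\kappa M+M/(2\ell^3)$.*

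*Proof.* For a set $X$ of facilities, let $U(X)$ be the total demand of the clients with no neighbor in $X$. The star joining $X$ to $z$ is a core of cost $D+M|X|+U(X)$.

No core whose set of facilities is $X$ can be cheaper. To see this, root the core at $z$ and charge each of its other vertices $M$ times the length of its parent edge. Each facility in $X$ pays at least $M$. Each client pays at least its demand, either for its parent edge or for its distance to the core. It pays at least twice its demand if it has no neighbor in $X$. Hence
$$OPT_{\mathrm{SROB}}=D+\min_X\big(M|X|+U(X)\big).$$

If $X$ is the edge set of a multicolored clique, then $|X|=\kappa$ and $U(X)=0$. This proves the first assertion.

Now suppose that there is no such clique, and consider any $X$. The facilities in $\Gamma_{ij}$ and the choice client of $\{i,j\}$ together contribute $M\max\{1,|X\cap\Gamma_{ij}|\}$. If some intersection has two or more elements, the total is at least $\kappa M+M$, and we are done.

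Otherwise extend $X$ to a set $X'$ with exactly one facility in each $\Gamma_{ij}$. As $X'$ is not the edge set of a multicolored clique, it contains some $f\in\Gamma_{ij}$ and $f'\in\Gamma_{ij'}$ with $f_i\ne f'_i$. For half of all $y$ we have $\langle y,f_i\rangle\ne\langle y,f'_i\rangle$. For each such $y$, one of the clients $(i,j,j',y)$ and $(i,j',j,y)$ has no neighbor in $X'$, and hence none in $X$. So the test clients contribute at least $2^{\nu-1}\ge M/(2\ell^3)$ to $U(X)$. ∎

Apply Lemma 5 with $L=2\kappa+3\le\ell^2$. This choice is allowed, because the core $\{z\}$ shows that $OPT_{\mathrm{SROB}}\le2D<ML$. Put
$$Z=4DL+ML+D+\kappa M .$$
Then $Z\le4DL+2ML=2L^2M\le2\ell^4M$.

The balanced VPN instance has polynomial size. Its optimum is at most $Z$ if a multicolored clique exists, and at least $(1+1/(4\ell^7))\,Z$ otherwise. An efficient PTAS, run with $\varepsilon=1/(5\ell^7)$, would therefore solve Multicolored Clique in fixed-parameter time. We have proved:

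**Theorem 4.** *Unless $\mathbf{FPT}=\mathbf{W[1]}$, balanced VPN with linear costs has no efficient PTAS, even on instances with two senders.*

Two questions remain. Theorem 4 does not rule out a running time of $n^{\mathrm{poly}(1/\varepsilon)}$, which would be far better than ours. We also do not know whether Theorem 3 has an analogue for concave costs, with Single Sink Buy-at-Bulk in place of SROB.
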